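# Interactive Inverse Reinforcement Learning without Observing the Expert: Generic Identification from the Learner's Return

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive inverse reinforcement learning (IIRL), a learner infers the reward of an expert who responds to the learner's policy. The usual formulation lets the learner see the states and the expert's actions. We study a learner that sees neither, does not know the dynamics, and receives only a noisy copy of its own return. The game is finite and general-sum, and the expert plays the entropy-regularized best response to an announced open-loop plan.

For every transition kernel and almost every pair of rewards, we prove that the learner's expected return, as a function of its plan, determines the expert's policy at every reachable state. For almost every game with at least two states and horizon at least three, it determines the whole game, including the expert's reward up to a function of the learner's action. Both statements hold up to renaming, among games that are no larger. For almost every such game with bounded rewards and $D$ free parameters, $D+1$ random plans and one bit per episode give error $\mathcal O(1/\sqrt K)$ after $K$ episodes. With one-bit feedback, fixed action sets and a fixed horizon, the constant is necessarily superpolynomial in the number of states. Given a known noisy state sensor, a known discount, and rank, separation and coverage conditions, a spectral algorithm recovers the dynamics and the expert's reward in polynomial time for any fixed number of expert actions.

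## 1 Introduction

Inverse reinforcement learning (IRL) explains observed behavior by a reward function. Mao, Liu, Xu and Zhu [1] consider an interactive version in which the learner and the expert have unrelated rewards. Their lower level fits the expert's reward to observed trajectories. Their upper level perturbs the learner's parameters and evaluates the learner's return. They give a rate of convergence to stationarity and leave partially observed games as an open problem.

The open case matters for their own applications. A network defender may not know which machines are compromised, which exploits are tried, or what the attack graph is. It does know what defense it deployed and how much it lost. Such a learner has no demonstrations to fit, and only the upper-level objective remains.

We show that this objective generically contains the entire lower level. Each hidden decision of the expert leaves its own singularities in the analytic continuation of the learner's return, and these singularities can be told apart.

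**Contribution statement.** We prove three groups of results for finite games with a soft-optimal expert.

First, the learner's return on any open set of plans determines the expert's policy at all reachable states (Theorem 6.4). This holds for arbitrary dynamics under a nondegeneracy condition satisfied by almost all rewards. For almost every game with at least two states and three steps, the return also determines the initial distribution, the transition kernel, the discount and both rewards (Theorem 6.5). Among games that are no larger, the only ambiguities are names and a term in the expert's reward that depends on the learner's action alone. In particular, no potential shaping remains.

Second, for almost every such game with bounded rewards, $D+1$ random plans suffice, where $D$ is the number of parameters, and fewer than $D$ do not. Least squares then recovers the game and a globally near-optimal plan at rate $\mathcal O(1/\sqrt K)$ (Theorem 6.6). With one-bit feedback, fixed action sets and a fixed horizon, no algorithm has an estimation constant polynomial in the number of states (Proposition 6.7).

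Third, a known full-rank state sensor removes this obstacle under the conditions of Assumption 6.8. The expert's unseen actions are then the eigenvectors of a small matrix computed from the data. This gives polynomial sample and time complexity for a fixed number of expert actions (Theorem 6.9).

## 2 Related work

**IRL and interactive IRL.** Rewards can be identified from an expert's policies in several environments [2, 3]. Related results use the responses of a second player, in cooperative games [4] and in leader–follower games [5]. Chen, Wang and Yang [6] learn an optimal commitment against the response model used here. These works and [1] observe the expert's actions or policy.

**Hidden states and hidden actions.** IRL with noisy or occluded demonstrations is studied in [7, 8]. Dynamic choice models with hidden states are identified from observed choices in [9, 10]. Hu and Xin [11] allow unobserved choices, and also unobserved heterogeneity, using observed state transitions. Schur [12] identifies latent actions from observed transitions when the demonstrators' policies are sufficiently scattered. Policies with full support, such as softmax policies, never meet that condition. Our first two groups of results use no state observations, and the third needs no scattering. We know of no earlier result that identifies a Markov game from one player's expected return.

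**Identification of analytic models.** The closest result in spirit is Fefferman's theorem [13] that a generic, fully connected tanh network is determined by its output; see also [14]. From it we take the idea of reading hidden units from singularities under an irrationality condition. Our model has multiway softmax units, may be sparsely connected, and is compared with competitors that may be degenerate. We treat exponential sums as Laurent polynomials, following Ritt [15]. The counting argument behind Theorem 6.6 is that of Sontag [16], and Algorithm 2 adapts the shift-invariance idea of Prony's method and ESPRIT [17].

## 3 Model and problem statement

**Markov game.** A game $G$ consists of:

- a set $S$ of $n$ states and an initial distribution $\rho$;
- learner actions $A_l=\{0,\dots,A-1\}$ and expert actions $A_e=\{1,\dots,B\}$, with $A,B\ge2$;
- a kernel $P(s'|s,a,b)$, a horizon $H$ and a discount $\gamma\in(0,1]$;
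- rewards $r_l(s,a,b)$ for the learner and $r_e(s,a,b)$ for the expert.

Let $S_h$ be the set of states reachable at step $h$. Time-dependent games are included by putting the time into the state.

A *plan* $x=(x_1,\dots,x_H)$ is a sequence of distributions on $A_l$, and the learner draws $a_h\sim x_h$ independently. We identify $x_h$ with $(x_h(1),\dots,x_h(A-1))$, so plans form a subset of $\mathbb R^N$ with $N=(A-1)H$. For a function $g(s,a,b)$ and a vector $v\in\mathbb R^S$, write

$$g(s,x_h,b)=\sum_a x_h(a)g(s,a,b),\qquad \Delta g(s,a,b)=g(s,a,b)-g(s,a,1),$$

and $Pv(s,a,b)=\sum_{s'}P(s'|s,a,b)v(s')$.

The expert knows $G$ and the plan, sees the state, and plays the maximum causal entropy response $\nu$ [18, 6]. Its temperature is absorbed into $r_e$. With $V_{H+1}=W_{H+1}=0$, define

$$Q_h=r_e+\gamma PV_{h+1},\qquad V_h(s)=\log\sum_b e^{Q_h(s,x_h,b)},\qquad \nu_h(b|s)=e^{Q_h(s,x_h,b)-V_h(s)},$$

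$$U_h=r_l+\gamma PW_{h+1},\qquad W_h(s)=\sum_b\nu_h(b|s)\,U_h(s,x_h,b).$$

The learner's expected return is $f(x)=\sum_s\rho(s)W_1(s)$. Note that $Q_h$ and $U_h$ depend only on the *continuation* $(x_{h+1},\dots,x_H)$. We write $J(x,\beta)$ for the learner's expected return against an arbitrary Markov policy $\beta$, so that $f(x)=J(x,\nu)$.

**Knowledge and goal of the learner.** The learner knows $A_l$ and $H$. After each episode it receives a bounded random number with mean $f(x)$, which may be a single bit. It wants to recover $r_e$ and the expert's policy.

Names of hidden objects cannot be recovered. A *relabeling* is a bijection $(s,b)\mapsto(\pi(s),\sigma_s(b))$ that renames the states and, within each state, the expert's actions. Adding a function $c(a)$ to $r_e$ is also undetectable, because it changes no response to any plan.

## 4 Problem formulation

**Relation to the bi-level problem.** In [1] the learner's policy is induced by a surrogate reward. A fully mixed plan is the soft best response to every expert policy under the surrogate reward $\log x_h(a)$. Thus $f$ is, up to sign, the upper-level objective restricted to these surrogates. We use the product policies of the main text of [1], with a separate entropy term for each player. The appendix of [1] instead computes with a joint softmax of the summed rewards.

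**Parameter space.** For estimation, fix $n,A,B,H$ and $\gamma_0\in(0,1)$. Let $\Theta$ be the set of all $\theta=(\rho,P,\gamma,r_l,r_e)$ with $\gamma\in[\gamma_0,1]$, rewards in $[-1,1]$, and $\sum_{s,b}r_e(s,a,b)=0$ for each $a$. It is compact and convex, of dimension

$$D=nAB(n+1)+n-A.$$

Relabelings act on $\Theta$ by permuting coordinates. Let $d(\theta,\theta')$ be the Euclidean distance minimized over relabelings. We assume that the feedback lies in $[-2H,2H]$.

**Bi-level optimization.** Given average feedback $\bar Y_i$ at plans $x^1,\dots,x^m$, the learner solves

$$\hat x\in\arg\max_x f_{\hat\theta}(x)\qquad\text{s.t.}\qquad \hat\theta\in\arg\min_{\theta'\in\Theta}\sum_{i=1}^m\big(f_{\theta'}(x^i)-\bar Y_i\big)^2. \tag{1}$$

The lower level of (1) contains no observation of the expert.

## 5 Algorithm

### 5.1 Learning from returns

**Algorithm 1.** Draw $m=D+1$ plans independently and uniformly. Play each for $\lfloor K/m\rfloor$ episodes. Output a solution $(\hat\theta,\hat x)$ of (1).

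### 5.2 Learning with a noisy sensor

Suppose the learner also sees observations $o_h\sim O(\cdot|s_h)$ in a finite set $\Omega$, for $h\le H+1$. They are conditionally independent given the trajectory. The expert's actions remain unseen.

Let $T_s$ be the $An\times B$ matrix whose column $b$ is $(P(s'|s,a,b))_{a,s'}$. Let $u$ be uniform on $A_l$, let $e_a$ be the point mass at $a$, and put

$$\xi^k=u+\frac{k\,(e_1-e_0)}{2A(B+1)}\quad(0\le k\le B+1),\qquad \zeta^a=\frac{u+e_a}{2}.$$

The *probes* are the $B+2+A^2$ plans that are uniform through step $H-2$ and end with $(u,\xi^k)$ or $(\zeta^a,\zeta^{a'})$. A dagger denotes the pseudoinverse.

**Algorithm 2.** Play all probes equally often, and carry out the following steps on the empirical frequencies.

1. For each probe and $h\in\{H-1,H\}$, apply $O^\dagger$ to both observation indices of the law of $(o_h,a_h,o_{h+1})$. Normalize to obtain $p_{h,s}=(\Pr(s_{h+1}=s'|s_h=s,a_h=a))_{a,s'}$.
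2. For each $s$, let $p^k$ be $p_{H,s}$ under the probe ending with $(u,\xi^k)$. Set
$$X_0=[p^0\cdots p^{B-1}],\quad X_1=[p^1\cdots p^B],\quad \alpha=X_0^\dagger p^B,\quad \alpha'=X_1^\dagger p^{B+1},$$
$$E=X_0^\dagger X_1\operatorname{diag}(\alpha'_k/\alpha_k).$$
Multiply the eigenvectors of $E$ by $X_0$ and scale each to have entry sum $A$. Take these vectors as the columns of $T_s$.
3. Compute $\nu_h(\cdot|s)=T_s^\dagger p_{h,s}$. Obtain $\Delta Q_H=\Delta r_e$ and $\Delta Q_{H-1}$ from the log-odds. Solve the linear system (7) of Appendix H for the rest of $r_e$.

## 6 Analytical result

The *slope* of action $b$ at state $s$ and step $h$ is

$$q_h(s,b)=\big(Q_h(s,a,b)-Q_h(s,0,b)\big)_{a=1}^{A-1}\in\mathbb R^{A-1}.$$

Thus $\nu_h(b|s)\propto e^{Q_h(s,0,b)}e^{\langle x_h,q_h(s,b)\rangle}$.

**Assumption 6.1.** For each $h$ there is a continuation at which the following hold for all $s\in S_h$.

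1. The vectors $q_h(s,b)-q_h(s,1)$, $b\ge2$, are linearly independent over $\mathbb Q$.
2. No other state of $S_h$ has a slope set obtained from $\{q_h(s,b)\}_b$ by a translation and a positive rational dilation.
3. $\Delta U_h(s,\cdot,\cdot)\ne0$.

Informally, the expert's actions react differently to the learner, different states react differently, and the expert's choice matters to the learner. If $A\ge\max(B,3)$, conditions 1 and 2 hold whenever the slope sets are pairwise non-homothetic simplices. That is an open condition, so irrational rewards are then unnecessary.

**Assumption 6.2.**

1. $S_h=S$ for all $h$.
2. $\Delta P(\cdot|s,\cdot,\cdot)\neq0$ for each $s$, and $\Delta Pv=0$ only for constant $v$.
3. $\Delta(r_e\circ\tau-r_e+Pv)\ne0$ for every $v\in\mathbb R^S$ and every relabeling $\tau$ other than the identity.

**Proposition 6.3.** For every $(\rho,P,\gamma)$, Assumption 6.1 holds for almost every $(r_l,r_e)$. If $n\ge2$, Assumption 6.2 holds for almost every $(\rho,P,r_e)$.

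### 6.1 Identification

Below, $G'$ is a game with the same $A_l$ and $H$, and primes denote its quantities.

**Theorem 6.4.** Let $G$ satisfy Assumption 6.1. Suppose either that $B'\le B$ and $|S'_h|\le|S_h|$ for all $h$, or that $G'$ also satisfies Assumption 6.1. If $f'=f$ on a nonempty open set of plans, then $B'=B$ and $|S_h'|=|S_h|$ for all $h$. Moreover, after a relabeling of each step:

(a) $\nu'_h(b|s)=\nu_h(b|s)$ for every plan, every $h$, every $s\in S_h$ and every $b$;

(b) $J'(x,\beta)=J(x,\beta)$ for every plan $x$ and every Markov policy $\beta$;

(c) $\gamma'\Delta P'=\gamma\Delta P$ on transitions from $S_h$ to $S_{h+1}$, for every $h<H$.

The dynamics here may be deterministic, sparse or of low rank, and the learner may have only two actions. In the first alternative, $G'$ need not be nondegenerate.

**Theorem 6.5.** Let $H\ge3$ and let $G$ satisfy Assumptions 6.1 and 6.2. Let $G'$ have at most $n$ states and at most $B$ expert actions. Then $f'=f$ on a nonempty open set of plans if and only if, after a single relabeling,

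$$\rho'=\rho,\quad P'=P,\quad\gamma'=\gamma,\quad r_l'=r_l,\quad r'_e(s,a,b)=r_e(s,a,b)+c(a)$$

for some function $c$.

### 6.2 Convergence rate

**Theorem 6.6.** Let $n\ge2$, $H\ge3$ and $m=D+1$. For almost every $\theta\in\Theta$ and almost every draw of the plans in Algorithm 1, there is a constant $C$, depending on both, with the following property. For all $K\ge m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, each of

$$d(\hat\theta,\theta),\qquad \max_{x,h,s,b}|\hat\nu_h(b|s)-\nu_h(b|s)|,\qquad \max_xf_\theta(x)-f_\theta(\hat x)$$

is at most $C\sqrt{\log(2m/\delta)/K}$. Here $\hat\nu$ is the response in the suitably relabeled game $\hat\theta$.

Conversely, for any set of fewer than $D$ plans and almost every $\theta$, infinitely many games in $\Theta$ have the same expected returns as $\theta$ at those plans.

For the next result, *one-bit feedback* means that the learner sees its own actions and a variable in $\{-2H,2H\}$ whose conditional mean is the realized return.

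**Proposition 6.7.** Fix $A,B,H$. There is $c>0$ with the following property. For every $n$, every $\theta$ in the relative interior of $\Theta$ and all sufficiently large $K$, there is $\theta'\in\Theta$ that differs from $\theta$ only in $r_e$, such that any algorithm using $K$ adaptively chosen plans and one-bit feedback has $d$-error at least

$$c\exp(c\,n^{1/N})/\sqrt K$$

with probability at least $1/4$ in one of the two games.

### 6.3 Computational complexity

**Assumption 6.8.** The horizon is at least two, $r_e$ takes values in $[-1,1]$, and the learner knows $O,\gamma,n,B$. For some $\kappa\ge2$:

1. $O$ and all $T_s$ have full column rank, with smallest singular value at least $1/\kappa$.
2. Under every probe, each state has probability at least $1/\kappa$ at steps $H-1$ and $H$.
3. For each $s$, the numbers $r_e(s,1,b)-r_e(s,0,b)$, $b\in A_e$, differ pairwise by at least $1/\kappa$.
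4. $\max_{s,a,b,\tilde b}\gamma|Pv(s,a,b)-Pv(s,a,\tilde b)|\ge(\max v-\min v)/\kappa$ for all $v$.

**Theorem 6.9.** Under Assumption 6.8, there is $C_B$ depending only on $B$ with the following property. For $\varepsilon,\delta\in(0,1/2)$, run Algorithm 2 for

$$K\ge(nA|\Omega|\kappa)^{C_B}\,\varepsilon^{-2}\log(1/\delta)$$

episodes. With probability at least $1-\delta$, it recovers $P$, and $r_e$ up to a term $c(a)$, with entrywise error at most $\varepsilon$, after renaming the expert's actions in each state. Its running time is polynomial in $K,H,n,A,B,|\Omega|$.

## 7 Conclusion

In almost every finite game with at least two states and three steps, a soft-optimal expert's reward can be identified through interaction alone, among games that are no larger and up to names and a term $c(a)$. Observations affect the cost of doing so. That cost is superpolynomial with one-bit feedback, and polynomial under Assumption 6.8 for a fixed number of expert actions.

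## A Notation and standard facts

Setting $x_h(0)=1-\sum_{a\ge1}x_h(a)$ extends all quantities of Section 3 real-analytically to $x\in\mathbb R^N$. They are also jointly analytic in the parameters of the game. A nonzero real-analytic function on a connected open set vanishes only on a null set.

Assumption 6.1 requires countably many analytic vector-valued functions of the continuation to be nonzero. It therefore holds at almost every continuation once it holds at one. We call such continuations *good*.

The Newton polytope $\operatorname{Newt}(p)$ of a nonzero Laurent polynomial is the convex hull of its exponents. Two sets are *homothetic* if they differ by a translation and a positive dilation. We use three standard facts.

- **(F1)** The functions $e^{\langle x,\lambda\rangle}$, for distinct $\lambda$, are linearly independent over the rational functions of $x$.
- **(F2)** $\operatorname{Newt}(pp')=\operatorname{Newt}(p)+\operatorname{Newt}(p')$ (Ostrowski). Hence, if $pp'\neq 0$ and $\operatorname{Newt}(pp')\subseteq\operatorname{Newt}(p)$, then $p'$ is a scalar.
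- **(F3)** A Minkowski summand of a simplex is a point or is homothetic to that simplex [19, Chapter 15].

## B Fundamental result for softmax mixtures

**Lemma B.1.** Let $I\neq\emptyset$ and $I'$ be finite sets. For $i\in I$, let $\nu_i(b)\propto c_{ib}e^{\langle x,q_{ib}\rangle}$ be a distribution on $\{1,\dots,B\}$ with all $c_{ib}>0$, and let $\ell_{ib}$ be real polynomials in $x$. Define $\nu'_j$ and $\ell'_{jb}$ likewise for $j\in I'$, with $B'$ actions. Assume that:

- the slopes $q_{ib}$ satisfy conditions 1 and 2 of Assumption 6.1;
- for each $i$, the polynomials $\ell_{i1},\dots,\ell_{iB}$ are not all equal;
- the function $\sum_{i,b}\nu_i(b)\ell_{ib}-\sum_{j,b}\nu_j'(b)\ell'_{jb}$ is constant in $x$.

Then $B'\ge B$. If $B'=B$, then $|I'|\ge|I|$. If also $|I'|=|I|$, then after a relabeling $\nu_i'=\nu_i$, and $\ell'_{ib}-\ell_{ib}$ does not depend on $b$.

*Proof.* All the slopes together generate a free abelian group $\Lambda$ of finite rank. Let $\mathbb K$ be the field of real rational functions of $x$. By (F1), the functions $e^{\langle x,\lambda\rangle}$ with $\lambda\in\Lambda$ span over $\mathbb K$ a Laurent polynomial ring $\mathcal R$. This ring has unique factorization, and its units are the nonzero scalar multiples of monomials. Newton polytopes are taken in $\Lambda\otimes\mathbb R$. Put

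$$Z_i=\sum_bc_{ib}e^{\langle x,q_{ib}\rangle},\qquad M_i=\sum_bc_{ib}\ell_{ib}e^{\langle x,q_{ib}\rangle},$$

and define $Z_j',M_j'$ likewise. By (F1), $\sum_iM_i/Z_i-\sum_jM_j'/Z_j'$ is a scalar in the fraction field of $\mathcal R$.

*Step 1: each prime belongs to at most one index.* By condition 1, $\mathcal T_i=\operatorname{Newt}(Z_i)$ is a simplex of dimension $B-1$. A homothety between lattice simplices has a rational ratio. So by condition 2, the simplices $\mathcal T_i$ are pairwise non-homothetic.

Say that a prime of $\mathcal R$ has *type $i$* if its Newton polytope is homothetic to $\mathcal T_i$. A prime has at most one type. By (F2) and (F3), every prime factor of $Z_i$ has type $i$.

*Step 2: matching the denominators.* Suppose $Z_i$ divides $M_i$. Since $M_i\ne0$ and $\operatorname{Newt}(M_i)\subseteq\mathcal T_i$, the quotient is a scalar by (F2). Then all $\ell_{ib}$ are equal, which is excluded. So $M_i/Z_i$ has a pole at some prime of type $i$.

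No other unprimed fraction has a pole at this prime. It must therefore divide $Z'_{j(i)}$ for some $j(i)\in I'$. By (F2), $\operatorname{Newt}(Z'_{j(i)})$ has dimension at least $B-1$, so $B'\ge B$.

If $B'=B$, this polytope is a simplex whose vertices are the $B$ exponents of $Z'_{j(i)}$. By (F3), it is homothetic to $\mathcal T_i$. Hence $i\mapsto j(i)$ is injective and $|I'|\ge|I|$.

*Step 3: separating the indices.* Let $|I'|=|I|$, and rename so that $j(i)=i$. All prime factors of $Z_i'$ have type $i$. Thus $E_i=M_i/Z_i-M_i'/Z_i'$ has poles only of type $i$. The sum of the $E_i$ has no pole, so no $E_i$ has one, and $E_i\in\mathcal R$. Now

$$M_iZ_i'-M_i'Z_i=E_iZ_iZ_i'. \tag{2}$$

All exponents on the left lie in $\operatorname{Newt}(Z_iZ_i')$. By (F2), $E_i\in\mathbb K$.

*Step 4: comparing one pair.* Drop the index $i$. Order the primed actions so that $q_b'-q_1'=(k'/k)(q_b-q_1)$, with $k,k'$ positive integers. Put $z_b=e^{\langle x,q_b-q_1\rangle/k}$. Dividing (2) by $e^{\langle x,q_1+q_1'\rangle}$ gives

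$$\sum_{b,\tilde b}c_bc'_{\tilde b}\,(\ell_b-\ell'_{\tilde b}-E)\,z_b^kz_{\tilde b}^{k'}=0.$$

Here $z_1=1$, while $z_2,\dots,z_B$ are algebraically independent over $\mathbb K$ by condition 1 and (F1). The left side is homogeneous in $z_1,\dots,z_B$, so it is the zero polynomial in $B$ independent variables.

The coefficient of $z_b^{k+k'}$ gives $\ell_b'=\ell_b-E$. The terms involving exactly two variables then give

$$(\ell_b-\ell_{\tilde b})\big(c_bc'_{\tilde b}z_b^kz_{\tilde b}^{k'}-c_{\tilde b}c'_bz_{\tilde b}^kz_b^{k'}\big)=0.$$

Whenever $\ell_b\ne\ell_{\tilde b}$, this forces $k=k'$ and $c_b'/c_b=c'_{\tilde b}/c_{\tilde b}$. Such pairs form a connected graph on the actions, because the $\ell_b$ are not all equal. Hence $\nu'=\nu$. ∎

**Lemma B.2.** At a good continuation, the only relabeling of $S_h\times A_e$ that preserves $\nu_h$ as a function of $x_h$ is the identity.

*Proof.* Such a relabeling preserves differences of slopes. It maps each state to one with a translated slope set, hence to itself by condition 2. A translation that preserves a finite set is zero. The slopes at a state are distinct by condition 1, so the actions are fixed as well. ∎

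## C Proof of Theorem 6.4

The difficulty is that $x_h$ affects the expert's behavior at all earlier steps. We remove this dependence one step at a time.

Let $f_h(x,\beta)$ be the learner's return when the expert follows $\beta$ before step $h$ and $\nu$ from step $h$ on. Then $f_1=f$ and $f_{H+1}=J$. Call $(x_k,\beta_k)_{k<h}$ the *prefix*. Let $R_h$ be the learner's expected discounted reward before step $h$, and let $\mu_h(s)=\gamma^{h-1}\Pr(s_h=s)$. Both depend only on the prefix, and

$$f_h=R_h+\sum_{s,b}\nu_h(b|s)\ell_{sb},\qquad f_{h+1}=R_h+\sum_{s,b}\beta_h(b|s)\ell_{sb}, \tag{3}$$

where $\ell_{sb}=\mu_h(s)U_h(s,x_h,b)$.

We prove by induction on $h$ that the steps before $h$ can be relabeled so that $\nu_k'=\nu_k$ for $k<h$ and $f_h'=f_h$ identically. For $h=1$, this follows by analytic continuation from the open set of plans.

Assume the claim at $h$. Fix a fully mixed prefix, so that $\mu_h>0$ on $S_h$, and fix a good continuation. Only $x_h$ now varies. The $\ell_{sb}$ are affine in $x_h$, and by condition 3 they depend on $b$ for each $s$. So Lemma B.1 applies to $f_h=f_h'$, with $I=S_h$ and $I'=S_h'$.

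Under the size hypothesis, the lemma gives $B'=B$ and $|S'_h|=|S_h|$. If instead $G'$ satisfies Assumption 6.1, take a continuation that is good for both games and apply the lemma in both directions, with the same result. In either case we obtain a relabeling of step $h$ under which $\nu'_h=\nu_h$ at this continuation.

There are finitely many relabelings, so one of them works on a set of continuations of positive measure. By analyticity it works for all continuations. Fix it. By Lemma B.2, it is the relabeling supplied by Lemma B.1 at every fully mixed prefix and every continuation used above.

Consequently $g_s=\ell'_{sb}-\ell_{sb}$ does not depend on $b$. Both $\nu_h(\cdot|s)$ and $\beta_h(\cdot|s)$ sum to one, so (3) yields

$$f'_{h+1}-f_{h+1}=R_h'-R_h+\sum_sg_s=f_h'-f_h=0.$$

This identity is polynomial in the prefix and continuous in the continuation, so it holds everywhere. This completes the induction and proves (a) and (b). The same argument shows that, for every prefix and continuation,

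$$\mu'_h(s)\,\Delta U'_h(s,a,b)=\mu_h(s)\,\Delta U_h(s,a,b). \tag{4}$$

For (c), note that (a) gives $\Delta Q'_h=\Delta Q_h$ at every step. Fix a good continuation for step $h+1$. Since $Q'_{h+1}-Q_{h+1}$ does not depend on $b$, the difference $V'_{h+1}-V_{h+1}$ is affine in $x_{h+1}$.

Fix $s\in S_h$, $a$ and $b$, and put $w(s')=(\gamma'\Delta P'-\gamma\Delta P)(s'|s,a,b)$. The equation $\Delta Q'_h=\Delta Q_h$ now says that $\sum_{s'}w(s')V_{h+1}(s')$ is affine in $x_{h+1}$. Differentiate in a direction $v$ that separates the slopes at every $s'\in S_{h+1}$. It follows that

$$\sum_{s',b'}\nu_{h+1}(b'|s')\,w(s')\langle v,q_{h+1}(s',b')\rangle$$

is constant. If $w\ne0$, this contradicts Lemma B.1 with $I=\{s':w(s')\ne0\}$, $I'=\emptyset$ and $B'=B$. ∎

## D Proof of Theorem 6.5

Adding $c(a)$ to $r_e$ shifts each $Q_h(s,a,b)$ by an amount independent of $s$ and $b$. So it changes neither $\nu$ nor $f$, which proves the "if" direction.

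For the converse, apply Theorem 6.4. It shows that $G'$ has $n$ states, all reachable at each step. Name the states and actions of $G'$ by the relabeling of step $H$. In these names, let $\tau$ be the relabeling of step $H-1$.

*The expert's reward.* Since $Q_H=r_e$, we have $r'_e=r_e+g(s,a)$ for some $g$. Taking $x_H=e_{a'}$ gives $V'_H=V_H+g(\cdot,a')$. Theorem 6.4 gives $\Delta(Q'_{H-1}\circ\tau)=\Delta Q_{H-1}$ and $\gamma'\Delta(P'\circ\tau)=\gamma\Delta P$, where $\tau$ acts on the current state and action only. Substituting,

$$\Delta\big(r_e\circ\tau-r_e+\gamma P g(\cdot,a')\big)=0.$$

Assumption 6.2(3) shows that $\tau$ is the identity. Assumption 6.2(2) then shows that $g(\cdot,a')$ is constant. Thus $r_e'=r_e+c(a)$. Moreover, $w=\gamma'P'-\gamma P$ does not depend on $b$.

*The dynamics.* At $h=H$, equation (4) reads $\mu_H'(s)\Delta r_l'=\mu_H(s)\Delta r_l$. We have $\Delta r_l(s,\cdot,\cdot)\ne0$, and $\mu_H(s)>0$ for a fully mixed prefix. So there are numbers $\lambda(s)>0$, independent of the prefix, with $\mu'_H(s)=\lambda(s)\mu_H(s)$.

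Take $x_{H-1}=e_a$, and change $\beta_{H-1}$ at a single state $s$ from action $1$ to action $b$. Using $\gamma'\Delta P'=\gamma\Delta P$, we get

$$\big(\mu'_{H-1}(s)-\lambda(s')\mu_{H-1}(s)\big)\,\Delta P(s'|s,a,b)=0. \tag{5}$$

Sum over $s'$ at a fully mixed prefix. This gives $\Delta P\lambda=0$, so $\lambda$ is constant. Since $\Delta P(\cdot|s,\cdot,\cdot)\ne0$ for each $s$, equation (5) gives $\mu'_{H-1}=\lambda\mu_{H-1}$ for every prefix. The equality $\mu'_H=\lambda\mu_H$ now becomes

$$\sum_s\mu_{H-1}(s)\,w(s'|s,a)=0\qquad\text{for all }a,s'.$$

The attainable vectors $\mu_{H-1}$ span $\mathbb R^S$. To see this, let $v$ be orthogonal to all of them. Changing $\beta_{H-2}$ at one state, which is possible because $H\ge3$, gives $\Delta Pv=0$. So $v$ is constant, and hence zero.

Therefore $w=0$. Summing over $s'$ gives $\gamma'=\gamma$, and so $P'=P$. Comparing the total masses of $\mu_H$ and $\mu_H'$ gives $\lambda=1$.

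*The remaining parameters.* The two games now have the same response in the common names. By Lemma B.2, the relabeling of every step is the identity.

From $\lambda=1$ we get $r_l'=r_l+g_l(s,a)$ for some $g_l$. Equation (4) at $h=H-1$ gives $\Delta Pg_l(\cdot,a')=0$ for all $a'$. So $g_l$ depends only on $a$, and hence $\Delta U_1'=\Delta U_1$. Equation (4) at $h=1$ and Assumption 6.1(3) now give $\rho'=\rho$. Finally, the plan that always plays $a$ gives $0=f'-f=g_l(a)\sum_h\gamma^{h-1}$. ∎

## E Proof of Proposition 6.3

*Assumption 6.1.* Use the continuation that always plays action $0$, and fix $r_e(\cdot,0,\cdot)$ and $r_l(\cdot,0,\cdot)$. This fixes $V_{h+1}$ and $W_{h+1}$. The first coordinate of $q_h(s,b)$ is then $r_e(s,1,b)$ plus a constant, and $U_h(s,1,b)$ is $r_l(s,1,b)$ plus a constant. Any failure of conditions 1–3 places the entries with $a=1$ on one of countably many affine hyperplanes. Fubini's theorem finishes the argument.

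*Assumption 6.2.* Part 1 and the first half of part 2 clearly hold almost everywhere. View $\Delta P$ as a matrix acting on $\mathbb R^S$. It annihilates constants, so its rank is at most $n-1$. It therefore suffices to show that, for each non-identity $\tau$, the matrix $[\Delta P,\ \Delta(r_e\circ\tau-r_e)]$ has rank $n$ almost everywhere. Its minors are polynomials, so one example is enough.

Take $S=\mathbb Z_n$. Let action $1$ of the expert keep the state, and let its other actions add one. Then $\Delta P$ has rank $n-1$, and all vectors in its range are independent of $a$. Choose $(s,b)$ moved by $\tau$, and let $r_e$ be the indicator of $(s,1,b)$. Then $\Delta(r_e\circ\tau-r_e)$ vanishes at $a=0$ but not at $a=1$, so it lies outside that range. ∎

## F Proof of Theorem 6.6

Both assumptions are invariant under adding $c(a)$ to $r_e$. So they hold for almost every $\theta\in\Theta$. Fix such a $\theta$, and write $\Phi(\theta')=(f_{\theta'}(x^i))_{i\le m}$.

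*Injectivity.* If $d(\theta',\theta)>0$, then $g_{\theta'}=f_{\theta'}-f_\theta$ is a nonzero analytic function by Theorem 6.5. At each of its zeros there is a multi-index $\alpha$ with $\partial_x^\alpha g_{\theta'}=0$ and $\nabla_x\partial_x^\alpha g_{\theta'}\ne0$.

Hence every tuple $(\theta',x^1,\dots,x^m)$ with $d(\theta',\theta)>0$ and $\Phi(\theta')=\Phi(\theta)$ lies in one of the countably many sets

$$\big\{\partial_x^{\alpha_i}g_{\theta'}(x^i)=0,\ \ \nabla_x\partial_x^{\alpha_i}g_{\theta'}(x^i)\ne0\ \text{ for all }i\big\},$$

where $\theta'$ ranges over the affine hull of $\Theta$. Each set is a manifold of dimension $D+mN-m<mN$, so its projection to the plans is null. Thus, for almost all plans, the fiber of $\Phi$ through $\theta$ consists of the relabelings of $\theta$.

The exceptional set of pairs (game, plans) is $\sigma$-compact, hence measurable. By Fubini's theorem, for almost all plans the fiber is finite for almost every $\theta$.

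*Stability.* Fix such plans. If the differential of $\Phi$ had rank below $D$ everywhere, the constant rank theorem would give an open set of games with infinite fibers. So some $D\times D$ minor is a nonzero analytic function, and the differential is injective at almost every $\theta$.

Taylor's theorem near the relabelings of $\theta$, and compactness elsewhere, now give $c>0$ with

$$\|\Phi(\theta')-\Phi(\theta)\|\ge c\,d(\theta',\theta)\qquad\text{for all }\theta'\in\Theta.$$

*Estimation.* By Hoeffding's inequality, with probability at least $1-\delta$,

$$\|\bar Y-\Phi(\theta)\|\le2H\sqrt{2m\log(2m/\delta)/\lfloor K/m\rfloor}.$$

By the definition of $\hat\theta$, we have $\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\bar Y-\Phi(\theta)\|$. This bounds $d(\hat\theta,\theta)$.

Both $\nu$ and $f$ are Lipschitz on $\Theta$, uniformly over plans. This gives the second bound. The third follows because the suboptimality of $\hat x$ is at most $2\max_x|f_{\hat\theta}(x)-f_\theta(x)|$.

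*Converse.* With fewer than $D$ plans, the differential of $\Phi$ has rank below $D$. It attains its maximal rank on an open set of full measure. There the constant rank theorem gives fibers of positive dimension. ∎

## G Proof of Proposition 6.7

Constants in this proof depend only on $A,B,H$. Let $M_\theta(\mathbf a;x)$ be the expected return given the learner's action sequence $\mathbf a$, when the announced plan is $x$. Let $v$ be a perturbation of $r_e$ that respects the normalization and has $\|v\|_\infty\le1$.

Suppose the arguments of a log-sum-exp move from real values by complex amounts of size at most $\epsilon\le1/4$. The sum is then multiplied by $1+z$ with $|z|\le2\epsilon$. So its logarithm moves by at most $4\epsilon$, and the softmax has $\ell_1$ norm at most $3$. Averaging by $P$ does not increase the supremum norm.

Backward induction therefore gives constants $\eta,C>0$, independent of $n$, such that $M_{\theta+tv}(\mathbf a;x)$ is holomorphic and bounded by $C$ when $|t|\le\eta$ and $x$ is within $\eta$ of $[0,1]^N$. By Cauchy's estimates, the derivative $\partial_vM_\theta$ is bounded on the same neighborhood of $[0,1]^N$, and the Taylor remainder in $t$ is $\mathcal O(t^2)$.

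A bounded holomorphic function on this neighborhood has geometrically decaying Chebyshev coefficients ([20, Theorem 8.1], applied in each variable). Truncating $\partial_vM_\theta(\mathbf a;\cdot)$ to degree below $k$ in each variable thus incurs error at most $C_1e^{-c_1k}$.

The truncations for all $\mathbf a$ have $A^Hk^N$ coefficients in total, each linear in $v$. Take $k=\lfloor(n/A^H)^{1/N}\rfloor$. The space of perturbations has dimension $A(nB-1)>n$. So some $v$ with $\|v\|_\infty=1$ makes all these coefficients vanish. For this $v$,

$$|\partial_vM_\theta(\mathbf a;x)|\le\epsilon_n:=C_2\exp(-c_2n^{1/N})\qquad\text{for all }\mathbf a\text{ and all plans }x.$$

Put $t=1/(4\epsilon_n\sqrt K)$ and $\theta'=\theta+tv$. For large $K$ we have $\theta'\in\Theta$ and $|M_{\theta'}-M_\theta|\le2t\epsilon_n$. We also have $d(\theta,\theta')\ge t$, because each relabeling either fixes $\theta$ or moves it by an amount independent of $K$.

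Given the plan, the law of $\mathbf a$ does not depend on the game. Given $\mathbf a$, the feedback bit has probabilities in $[1/4,3/4]$. So each episode contributes at most $(2t\epsilon_n)^2=1/(4K)$ to the Kullback–Leibler divergence.

By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/2$. Any estimator therefore has error at least $t/2$ with probability at least $1/4$ in one of the two games. ∎

## H Proof of Theorem 6.9

Write $L$ for a bound of the form $(nA|\Omega|\kappa)^{C_B}$, whose exponent may grow from line to line. Suppose all empirical frequencies are within $\eta\le1/L$ of their means. We show that each step is exact when $\eta=0$ and has error at most $L\eta$ in general.

We use the following standard bound [21]. If $X$ has full column rank and $\|X^\dagger\|\|\hat X-X\|\le1/2$, then $\|\hat X^\dagger-X^\dagger\|=\mathcal O(\|X^\dagger\|^2\|\hat X-X\|)$.

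*Step 1.* For each $a$, the matrix of probabilities of $(o_h,a,o_{h+1})$ is $OM_aO^\top$, where

$$M_a(s,s')=\Pr(s_h=s)\,x_h(a)\sum_b\nu_h(b|s)P(s'|s,a,b).$$

Every probe has $x_h(a)\ge1/(2A)$, so the row sums of $M_a$ are at least $1/(2A\kappa)$. Hence $p_{h,s}=T_s\nu_h(\cdot|s)$ is recovered with error $L\eta$.

*Step 2.* Fix $s$, and let $\nu^k$ be $\nu_H(\cdot|s)$ when $x_H=\xi^k$. Put

$$z_b=\exp\frac{r_e(s,1,b)-r_e(s,0,b)}{2A(B+1)},\qquad \mathsf Z=\operatorname{diag}(z_b).$$

Then $\nu^k=\mathsf Z^k\nu^0/\omega_k$, where $\omega_k=\sum_bz_b^k\nu^0(b)$. For $0\le k\le B+1$, the numbers $z_b^k$ and $\omega_k$ lie in $[e^{-1/2},e^{1/2}]$. The $z_b$ are $1/L$-separated by Assumption 6.8(3), and $\nu^0(b)\ge e^{-2}/B$.

The matrix $\Gamma=[\nu^0\cdots\nu^{B-1}]$ is a Vandermonde matrix with rescaled rows and columns. Its determinant formula gives $\|\Gamma^{-1}\|\le L$. We have

$$X_0=T_s\Gamma,\qquad X_1\operatorname{diag}(\omega_{k+1}/\omega_k)=T_s\mathsf Z\Gamma.$$

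So $\|X_0^\dagger\|,\|X_1^\dagger\|\le L$.

Write $\prod_b(t-z_b)=t^B-\sum_{k<B}\phi_kt^k$. Up to sign, $\phi_k$ is an elementary symmetric polynomial in the positive numbers $z_b$, so $|\phi_k|\ge e^{-1/2}$. From $\mathsf Z^B=\sum_{k<B}\phi_k\mathsf Z^k$ we get

$$\alpha_k=\phi_k\,\omega_k/\omega_B,\qquad\alpha_k'=\phi_k\,\omega_{k+1}/\omega_{B+1}.$$

Thus $|\alpha_k|\ge e^{-3/2}$, and the ratios $\alpha'_k/\alpha_k$ supply the unknown normalizers up to a common factor. It follows that

$$E=\frac{\omega_B}{\omega_{B+1}}\,\Gamma^{-1}\mathsf Z\,\Gamma. \tag{6}$$

The eigenvectors of $E$ are the columns of $\Gamma^{-1}$, and $X_0\Gamma^{-1}=T_s$. Each column of $T_s$ is nonnegative with entry sum $A$, which fixes the scale.

The empirical matrix $\hat E$ is within $L\eta$ of $E$. By (6), $\Gamma\hat E\Gamma^{-1}$ is within $L\eta$ of a diagonal matrix with $1/L$-separated entries. For small $\eta$ its Gershgorin discs are disjoint, so its eigenvalues are simple and real. The eigenvector equation then places each eigenvector, suitably scaled, within $L\eta$ of a distinct coordinate vector. Hence $T_s$ is recovered with error $L\eta$, up to the order of its columns. We use the recovered order from now on.

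*Step 3.* The range of $V_H$ has length at most $2$. So the expert's probabilities at steps $H-1$ and $H$ are at least $e^{-4}/B$. The log-odds $\Delta Q_h(s,x_h,b)$ are therefore recovered with error $L\eta$.

Since $e_a=2\zeta^a-\frac1A\sum_{a'}\zeta^{a'}$, linear combinations of these log-odds give $\Delta r_e=\Delta Q_H$. They also give $\Delta Q_{H-1}$ for each choice $x_H=\zeta^{a'}$.

Write $r_e=\Delta r_e+g$ with $g(s,a)=r_e(s,a,1)$. Let $\tilde V(s)=\log\sum_be^{\Delta r_e(s,x_H,b)}$, which is now known. Then $V_H=\tilde V+g(\cdot,x_H)$, and so

$$\gamma\Delta P\,g(\cdot,x_H)=\Delta Q_{H-1}-\Delta r_e-\gamma\Delta P\,\tilde V. \tag{7}$$

By Assumption 6.8(4), $\gamma\Delta P$ has smallest singular value at least $1/L$ on vectors of mean zero. Least squares on that subspace recovers each $g(\cdot,\zeta^{a'})$ up to a constant, with error $L\eta$. The same linear combinations as above give each $g(\cdot,a)$ up to a constant $c(a)$.

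Finally, take $\eta=\varepsilon/L$. By Hoeffding's inequality and a union bound over the probes and frequencies, the stated number of episodes achieves this accuracy with probability at least $1-\delta$. All computations are counting, matrix products, pseudoinverses and $B\times B$ eigenvalue problems. ∎

## I Limitation

The expert is assumed to know the plan and to respond exactly by the soft Bellman equations. The game is finite, and identification requires nondegeneracy and either a size bound or a nondegenerate competitor. The term $c(a)$ is irrelevant for open-loop plans but can matter for policies that react to observations, and we do not identify it. Algorithm 1 requires global optimization, and we give no upper bound on its constant. Algorithm 2 requires a known sensor and is polynomial only for fixed $B$. We report no experiments.
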